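\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Running example}
\newcommand{\alldiff}{\textsc{AllDifferent}}
\newcommand{\gcc}{\textsc{Gcc}}
\newcommand{\nvalue}{\textsc{NValue}}
\newcommand{\atmost}{\textsc{AtMostNValue}}
\newcommand{\atleast}{\textsc{AtLeastNValue}}
\newcommand{\Count}{\textnormal{\textsc{Count}}}
\newcommand{\Overlap}{\textnormal{\textsc{Overlap}}}
\newcommand{\Pattern}{\textnormal{\textsc{Pattern}}}

\title{Bound Consistency for Two Overlapping\\ Additive Counting Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which pairs of global constraints can be made bound consistent together in
polynomial time, as two \alldiff\ constraints can. We consider constraints that
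bound $\sum_v f(c_v)$, where $c_v$ is the number of variables taking the value $v$
and $f$ is a fixed cost function with integer or infinite values. We prove a
dichotomy for all pairs of cost functions that are eventually polynomial or
eventually infinite. The conjunction is tractable if one constraint is trivial, if
both only impose capacities, or if both costs increase strictly until they saturate.
Every other pair is NP-hard. When one constraint is \alldiff, the dichotomy holds
for every cost function of the other. In particular, bound consistency is NP-hard
for two \gcc\ constraints, for two \nvalue\ constraints, for two soft \alldiff\
constraints, and for \alldiff\ together with any one of these. It is polynomial for
any fixed number of \atmost\ constraints. We also show that finding a maximum
simultaneous matching is NP-hard on convex bipartite graphs.
\end{abstract}

\section{Introduction}

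Many global constraints restrict how often each value is used. \alldiff\ allows a
value once (e.g.\ ``a student sits at most one exam a day''). \gcc\ gives lower and
upper limits (e.g.\ ``the hall hosts one or two exams every day''). \nvalue\ counts
the values in use (e.g.\ ``the examiner visits on at most three days''). Each of
them has a polynomial time bound consistency propagator~\cite{puget,gcc,nvalue}.
A typical model posts several such constraints on overlapping sets of variables.

Bessiere, Katsirelos, Narodytska, Quimper and Walsh~\cite{source} showed that
propagating two overlapping \alldiff\ constraints together can save an exponential
amount of search. They also showed that bound consistency on this conjunction is
polynomial, although the problem is NP-hard for arbitrary domains~\cite{kekm}. They
closed by suggesting that other global constraints might be conjoined in a similar
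way, and they mentioned \nvalue. We determine how far this can be taken for
constraints that add up a cost for each value, where the cost is a fixed function of
the number of occurrences.

Our main result (Theorem~\ref{t:main}) classifies all pairs of cost functions that
are eventually polynomial or eventually infinite. Apart from trivial constraints, we
find two tractable families. One contains \alldiff\ and the other contains \atmost.
All other pairs are NP-hard, including those that take a nontrivial member from each
family. For instance, \alldiff\ is easy to conjoin with ``every value is used at most
twice'' and with ``every value is used exactly twice'', but NP-hard to conjoin with
``every value is used once or twice''.

Earlier work on conjunctions has mostly restricted the scopes or the domains.
Fellows et al.~\cite{fellows} study many \alldiff\ constraints under convexity
assumptions. Dalmau~\cite{dalmau} identifies conjunctions of \textsc{Among}
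constraints that reduce to flows. The results of Cohen et al.~\cite{cohen} cover
counting constraints over domains of bounded size. In scheduling, Baptiste and
Schieber~\cite{tall} and D\"urr and Hurand~\cite{durr} solve the tall/small task
problem, a close relative of two overlapping \alldiff\ constraints. Two of our three
algorithms are direct adaptations of known methods, which we credit below. To our
knowledge, the third algorithm and the hardness results are new. We make no use of
the simultaneous Hall condition of~\cite{source}, which Fockaert, Janssens and
Demoen~\cite{fjd} showed is not sufficient.

\section{Formal background}

\textbf{Constraint programming.}
There are $n$ variables with values in $[1,d]$, and ``polynomial'' means polynomial
in $n$ and $d$. A \emph{bound support} of a constraint is a solution in which each
variable $X$ lies between its smallest value $lb(X)$ and its largest value $ub(X)$.
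The constraint is \emph{bound consistent} (BC) if both extreme values of every
variable occur in bound supports. We may therefore take each domain $D(X)$ to be an
interval. Enforcing BC decides whether a solution exists, and $O(nd)$ such decisions
suffice to enforce BC. We use the interval form of Hall's theorem: if values have
nonnegative integer capacities, then variables with interval domains can be placed
within these capacities iff no interval contains more domains than its total
capacity. A family of intervals is \emph{laminar} if any two of them are nested or
disjoint.

\medskip\noindent\textbf{Counting constraints.}
A \emph{cost function} is a map $f:\{0,1,2,\dots\}\to\mathbb Z\cup\{\infty\}$ that is
finite at some positive integer. The \emph{load} $c_S(v)$ is the number of variables
of $S$ that take the value $v$. The constraint $\Count_f(S,N)$, with \emph{budget}
$N$, holds iff
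\[
\sum_{v=1}^d f(c_S(v))\le N .
\]
Two operations are used throughout. To \emph{tilt} $f$ is to add an affine function
$\alpha c+\beta$ with rational coefficients. This changes the total cost by the
constant $\alpha|S|+\beta d$, which the budget absorbs. To give $v$ the \emph{offset}
$h$ is to add $h$ variables with domain $\{v\}$ to this constraint only. The cost of
$v$ is then given by the \emph{shift} $c\mapsto f(h+c)$.

\medskip\noindent\textbf{Planar formulae.}
A \emph{monotone planar formula} is a CNF formula with at most three literals per
clause, in which each clause is entirely positive or entirely negative. It comes
with a drawing without crossings. Boolean variables are disjoint segments of the
horizontal axis. Positive clauses are horizontal segments above the axis, and
negative clauses are horizontal segments below it. Each occurrence is a vertical
segment from its clause to its variable. Satisfiability of these formulae is
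NP-complete~\cite{deberg}.

\section{The overlapping \Count\ constraint}

\begin{definition}
Fix cost functions $f$ and $g$. An instance of $\Overlap(f,g)$ consists of sets $S$
and $T$ of variables with interval domains, and budgets $N_S$ and $N_T$. The question
is whether $\Count_f(S,N_S)\wedge\Count_g(T,N_T)$ has a solution. The variables of
$S\cap T$ are \emph{shared} and the others are \emph{private}.
\end{definition}

\begin{definition}
A cost function $f$ is
\begin{description}
\item[tame] if it agrees with a polynomial for all large $c$, or is infinite for all
large $c$;
\item[a capacity function] if, for some integer $u\ge1$, it is finite exactly on
$[0,u]$ and affine there, or it is finite only at $u$;
\item[saturating] if it is finite and, after a tilt,
$f(0)<f(1)<\dots<f(r)=f(r+1)=\cdots$ for some $r\ge0$.
\end{description}
\end{definition}

The affine functions are the saturating functions with $r=0$. Their constraints are
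always true or always false. Table~\ref{tab} lists some familiar constraints; the
soft ones are discussed in~\cite{soft}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
constraint & $f(c)$ & family\\ \hline
\alldiff & $0$ if $c\le1$, else $\infty$ & capacity\\
\gcc, limits $[0,u]$ or $[u,u]$ & $0$ within the limits, else $\infty$ & capacity\\
\atmost & $\min(c,1)$ & saturating\\
\gcc, limits $[l,u]$ with $0<l<u$ & $0$ within the limits, else $\infty$ & neither\\
\atleast & $-\min(c,1)$ & neither\\
soft \alldiff\ (counting pairs) & $\binom c2$ & neither\\
soft \textsc{AllEqual} (counting pairs) & $-\binom c2$ & neither\\ \hline
\end{tabular}
\caption{Some tame cost functions.}\label{tab}
\end{table}

\begin{theorem}\label{t:main}
Let $f$ and $g$ be tame cost functions. BC on the conjunction of $\Count_f$ and
$\Count_g$ can be enforced in polynomial time if
\begin{enumerate}
\item[(a)] $f$ or $g$ is affine, or
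\item[(b)] both are capacity functions, or
\item[(c)] both are saturating.
\end{enumerate}
Otherwise $\Overlap(f,g)$ is NP-hard, and hence so is enforcing BC. If $f$ is a
capacity function, the same holds for every cost function $g$, tame or not.
\end{theorem}

Hardness passes to more general constraints, such as \gcc\ with different limits for
different values, and \nvalue, which contains both \atmost\ and \atleast.

\begin{example}
Each exam must be held within its own range of days. A student needs her exams on
different days (\alldiff). An external examiner needs his exams on at most $N$ days
(\atmost). By Theorem~\ref{t:main}, we can timetable two students in polynomial time,
and also two examiners. Timetabling one student and one examiner is NP-hard.
\end{example}

\section{Tractable conjunctions}

In case (a) only one constraint matters. We use the decomposition by latest deadline
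that is familiar from unit time scheduling~\cite{baptiste}.

\begin{theorem}\label{t:single}
For a tame $f$, a single $\Count_f$ constraint with interval domains can be solved in
polynomial time.
\end{theorem}

\begin{proof}
Order the variables so that $ub(X_1)\le\dots\le ub(X_n)$. Consider the $X_i$ with
$i\le k$ and $s<lb(X_i)\le t$. Let $F(k,s,t,c)$ be the least total cost of the values
in $(s,t]$ when these variables are placed in $(s,t]$ and $t$ has offset $c$. We need
$F(n,0,d,0)$. The entries with $k=0$ are immediate, and $F(k,s,t,c)=F(k-1,s,t,c)$ if
$lb(X_k)\notin(s,t]$.

Otherwise take an optimal placement in which the value $v$ of $X_k$ is as large as
possible. No $X_i$ with $lb(X_i)\le v$ lies above $v$, because we could swap it with
$X_k$ without changing any load. Hence $F(k,s,t,c)$ is the minimum, over
$v\in D(X_k)\cap(s,t]$, of $F(k-1,s,t,c+1)$ if $v=t$, and of
$F(k-1,s,v,1)+F(k-1,v,t,c)$ if $v<t$. Only entries with $c\le n-k$ are needed.
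\end{proof}

Case (b) is essentially the result of~\cite{source}. We prove it with the prefix
counts used there and in~\cite{durr}.

\begin{theorem}\label{t:cap}
If $f$ and $g$ are capacity functions, then $\Overlap(f,g)$ is polynomial.
\end{theorem}

\begin{proof}
All assignments of finite cost have the same cost, so the budgets can be checked in
advance. If $f$ is finite only at $u$, we also check that $|S|=ud$, and likewise for
$g$. It remains to keep the loads of $S$ and $T$ within capacities $u$ and $u'$. Let
$m^{ST}_{st}$, $m^S_{st}$ and $m^T_{st}$ count the variables of $S\cap T$,
$S\setminus T$ and $T\setminus S$ whose domain lies in $(s,t]$. By Hall's theorem,
there is a solution with exactly $Y_t$ shared variables in $[1,t]$ for every $t$ iff
$Y_0=0$, $Y_d=|S\cap T|$ and
\[
m^{ST}_{st}\le Y_t-Y_s\le\min\{u(t-s)-m^S_{st},\ u'(t-s)-m^T_{st}\}
\qquad(0\le s<t\le d).
\]
The Bellman--Ford algorithm solves these difference constraints over the integers.
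\end{proof}

Case (c) is tractable for a different reason, and extends to more constraints.

\begin{theorem}\label{t:sat}
Fix saturating functions $f_1,\dots,f_k$. The conjunction of the constraints
$\Count_{f_j}(S_j,N_j)$, with interval domains and arbitrary scopes, can be solved in
polynomial time.
\end{theorem}

\begin{proof}
Tilt so that $0=f_j(0)<\dots<f_j(r_j)=f_j(r_j+1)=\cdots$. The values remain integers.
Put $r=\sum_j r_j$ and $B=\max_j f_j(r_j)$. The \emph{type} of $X$ is
$\tau(X)=\{j:X\in S_j\}$. Given an assignment, let
$\sigma(v)=\{j:c_{S_j}(v)\ge r_j\}$. Call $X$ \emph{loose} if its value $v$ has
$\tau(X)\not\subseteq\sigma(v)$. Each value is taken by at most $r$ loose variables.

Take a solution that minimizes the sum of the $k$ costs. We claim that each value $t$
lies in the domains of at most $M=2\cdot4^k r(B+1)$ loose variables. If not, then
$B+2$ of these variables have the same type $\tau$ and take distinct values that have
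the same set $\sigma$ and lie on the same side of $t$. Let $v_0$ be the one of these
values nearest to $t$. It belongs to all $B+2$ domains, so we can move all these
variables to $v_0$. For $j\notin\tau$ nothing changes. For $j\in\tau\cap\sigma$ the
cost does not increase, since $v_0$ is already saturated. For $j$ in the nonempty set
$\tau\setminus\sigma$, we save at least $B+1$ at the other values and pay at most $B$
at $v_0$. This contradicts minimality.

A \emph{plan} consists of a set $\sigma(v)\subseteq[1,k]$ for each value, a set $U$ of
variables such that no value lies in more than $M$ of their domains, and an
assignment of $U$. We require that each $X\notin U$ has some $v\in D(X)$ with
$\tau(X)\subseteq\sigma(v)$. At the value $v$, the plan charges constraint $j$ the
amount $f_j(r_j)$ if $j\in\sigma(v)$, and $f_j(c_{U\cap S_j}(v))$ otherwise. Placing
each $X\notin U$ on such a value $v$ gives an assignment whose costs are at most the
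charges. Conversely, the solution above, with $U$ its set of loose variables, is a
plan whose charges equal its costs.

So it suffices to find a plan within the budgets, and we do this by a sweep over
$t=1,\dots,d$. A state records the members of $U$ whose domain contains $t$, which of
them have been placed, the last $v\le t$ with $\tau\subseteq\sigma(v)$ for each type
$\tau$, and the $k$ charges so far. A step chooses $\sigma(t)$, the members of $U$
whose domain starts at $t$, and those placed on $t$. It then checks the variables
whose domain ends at $t$. There are at most $(2n+1)^M(d+1)^{2^k}(Bd+1)^k$ states for
each $t$.
\end{proof}

\section{Intractable conjunctions}

Our main reduction divides the work between the two constraints. The first one
carries implications between distant values. The second one acts on short blocks of
values, where it supplies a logical gate.

\subsection{Rigid functions}

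\begin{definition}
A cost function is \emph{rigid} if some tilt $\tilde f$ of some shift of it satisfies
$\tilde f\ge0$ and $\tilde f(1)=0$, and either $\tilde f(0)>0$ or $\tilde f(c)>0$ for
all $c\ge2$.
\end{definition}

If $\Count_{\tilde f}$ has exactly $d$ variables and budget $0$, it holds iff every
value is used once. So a rigid function can express a permutation constraint.

A \emph{pattern} is a vector $y\in\{0,1\}^d$. Its \emph{weight} $|y|$ is its number of
ones, and $y(I)$ is its number of ones in the interval $I$. We call $y(I)\ge\alpha$ a
\emph{lower limit} and $y(I)\le\beta$ an \emph{upper limit}, where $\alpha$ and $\beta$
are integers in $[-d,d]$. A family of limits is laminar if its intervals are.

\begin{lemma}\label{l:limits}
Given a laminar family of lower limits, we can construct in polynomial time variables
with interval domains that can take distinct values among the ones of a pattern $y$
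iff $y$ satisfies the limits. The same holds for upper limits and the zeros of $y$.
\end{lemma}

\begin{proof}
Visit the limits in order of increasing length. For $y(I)\ge\alpha$, create variables
with domain $I$ until at least $\alpha$ domains lie in $I$. If the variables can be
placed, the limits clearly hold. Conversely, suppose that the limits hold, and place
the variables in order of creation. When we reach a variable created for
$y(I)\ge\alpha$, all earlier domains are inside $I$ or disjoint from it, and fewer
than $\alpha$ are inside. So some one of $y$ in $I$ is still free. An upper limit is a
lower limit on the number of zeros.
\end{proof}

An instance of $\Pattern(g)$ consists of a laminar family of lower limits, a laminar
family of upper limits, a set $P$ of variables with interval domains, an integer
$K\in[0,d]$ and a budget $N$. We ask for a pattern $y$ of weight $K$ that satisfies
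the limits, together with an assignment of $P$, such that
$\sum_v g(y_v+c_P(v))\le N$.

\begin{lemma}\label{l:rigid}
If $f$ is rigid, then $\Pattern(g)$ reduces to $\Overlap(f,g)$.
\end{lemma}

\begin{proof}
Add the limits $y([1,d])\ge K$ and $y([1,d])\le K$, and apply Lemma~\ref{l:limits}.
The lower limits give at least $K$ variables, which we make shared. The upper limits
give at least $d-K$ variables, which we make private to $S$. A pattern that satisfies
all the limits lets these variables take distinct values. So if there are more than
$d$ of them, we output a fixed negative instance. Otherwise there are exactly $d$, and
we choose offsets and $N_S$ so that they must form a permutation. The possible load
vectors of the shared variables are then exactly the patterns of weight $K$ that
satisfy the limits. Put $T\setminus S=P$ and $N_T=N$.
\end{proof}

\subsection{Simulating circuits}

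A \emph{block} is a run of consecutive values with its own variables of $P$ (offsets
included) and its own laminar families of lower and upper limits. For a pattern $y$ on
the block, let $\kappa(y)$ be the least cost of its values over all assignments of its
variables, or $\infty$ if $y$ violates one of its limits. Fix a rational $\lambda$. The
\emph{best} patterns of the block are those that minimize $\kappa(y)-\lambda|y|$; the
minimum is required to be finite. A \emph{port} is a cut between two consecutive
values $s$ and $s+1$ of the block, together with an integer $\rho$. Its \emph{bit} is
$y_1+\dots+y_s-\rho$. It \emph{separates} the intervals that contain both $s$ and
$s+1$.

\begin{definition}
A \emph{wire} is a block with two values and no limits whose best patterns are $10$
and $01$. It has one port, with bit $y_1$. A \emph{gate} is a block with three ports,
with bits $z_1,z_2,z_3$ from left to right, such that
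\begin{enumerate}
\item no port separates the interval of an upper limit;
\item all best patterns have the same weight and give bits in $\{0,1\}$;
\item among best patterns, $z_1z_2z_3$ takes the values $111$, $001$ and $010$, and
never $011$.
\end{enumerate}
A \emph{dual gate} is the same with ones and zeros exchanged. That is, no port
separates a lower limit, and $z_1z_2z_3$ takes the values $000$, $110$ and $101$, and
never $100$.
\end{definition}

\begin{lemma}\label{l:circuit}
Suppose that, for one $\lambda$, the function $g$ has a wire and either a gate or a
dual gate. Then $\Pattern(g)$ is NP-hard, on instances whose possible loads are
bounded by a constant.
\end{lemma}

\begin{proof}
We treat a gate. For a dual gate, apply the same construction to $1-y$, which
exchanges the two kinds of limits.

\textbf{Circuits.} A circuit has nodes with Boolean pins. A \emph{plain} node has one
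pin, which is both its input and its output, and which may be fixed to $0$ or $1$. An
\textsc{And} node has two inputs and one output; if both inputs are $1$, the output
must be $1$. A \textsc{Split} node has one input and two outputs; if the input is $1$,
some output must be $1$. An edge from an output $p$ to an input $q$ requires $p\le q$.

Take a monotone planar formula and direct its drawing downwards. Replace each Boolean
variable by a plain node. Replace each positive clause by a node fixed to $1$ followed
by at most two \textsc{Split} nodes. Replace each negative clause by at most two
\textsc{And} nodes followed by a node fixed to $0$. The circuit is satisfiable iff the
formula is. Each replacement fits in a thin rectangle around its segment, so edges
run downwards and do not cross. Now draw horizontal \emph{levels} $1,2,\dots$ from the
top, so that every node is on a level, \textsc{And} nodes are on odd levels and
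\textsc{Split} nodes are on even levels. Insert a plain node wherever an edge crosses
a level. The size remains polynomial, and all edges join consecutive levels.

\textbf{Nodes.} A plain node becomes a wire. If its pin is fixed, we impose the upper
limit $0$ on one of its two values.

An \textsc{And} node becomes a wire followed by a gate. Its output is the port of the
wire, and its inputs are the last two ports of the gate. We add a \emph{short edge}
from the first port of the gate to the wire.

A \textsc{Split} node becomes the mirror image of a gate followed by a wire. Since the
weight of best patterns is fixed, we can choose the integers $\rho$ so that mirroring
reverses and complements the three bits. They then take the values $000$, $011$ and
$101$, and never $001$. The input of the node is the port of the wire, and its outputs
are the first two ports of the mirrored gate. We add a short edge from the wire to the
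third port. Note that all short edges point to the left.

\textbf{Layout.} Let the row $R_i$ list the nodes of level $i$, in their drawn order
if $i$ is odd and in reverse order if $i$ is even. The two inputs of an \textsc{And}
node and the two outputs of a \textsc{Split} node are assigned to ports by the same
rule. Arrange the rows along the values as
\[
\cdots\ R_5\ R_3\ R_1\ R_2\ R_4\ R_6\ \cdots
\]
so that the circuit spirals outwards. For a port just after the value $s$, let
$\rho(s)$ be its integer $\rho$ plus the weights of best patterns of all earlier
blocks. If every block has a best pattern, the bit of this port is
$y([1,s])-\rho(s)$. For an edge from the port after $s$ to the port after $t$, we
impose
\[
y([1,s])-\rho(s)\le y([1,t])-\rho(t).
\]
This is a lower limit on $(s,t]$ if $s<t$, and an upper limit on $(t,s]$ if $t<s$.
Thus edges that leave odd levels give lower limits. Edges that leave even levels, and
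short edges, give upper limits.

Both families are laminar. Edges leaving the same level give nested intervals, because
they do not cross and exactly one of their two rows is reversed. The interval of an
edge leaving level $i+2$ contains those of the edges leaving level $i$. No port
separates the interval of a short edge or an upper limit of a block. Finally, an edge
leaving an odd level has wires at both ends, so its ends separate no lower limit of a
block.

\textbf{Correctness.} All best patterns of a block have the same weight, and hence the
same cost. Let $K$ and $N$ be the sums of these weights and costs over all blocks.
Suppose that $|y|=K$ and that the cost is at most $N$. Then the sum of
$\kappa-\lambda|y|$ over the blocks is at most the sum of the minima, so every block
has a best pattern. The bits of the ports therefore satisfy the circuit.

Conversely, take pin values that satisfy the circuit, and set the wires accordingly.
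For an \textsc{And} node, choose $111$ if its output is $1$. Otherwise choose $001$ or
$010$ so that neither input decreases. For a \textsc{Split} node, choose $000$ if its
input is $0$. Otherwise choose $011$ or $101$ so that neither output increases. All
edges are satisfied, the weight is $K$ and the cost is $N$.
\end{proof}

\subsection{Finding a gate}

Write $\mu_c=g(c+1)-g(c)$ when both terms are finite. Suppose that $\lambda$ lies
strictly between $\mu_j$ and $\mu_{j+1}$. Take two values with offset $j$ and one
variable that can take either value. As $|y|$ goes from $0$ to $2$, the cost $\kappa$
grows first by $\min(\mu_j,\mu_{j+1})$ and then by $\max(\mu_j,\mu_{j+1})$. So this
block is a wire, which we call the \emph{standard wire}.

\begin{lemma}\label{l:gates}
The hypothesis of Lemma~\ref{l:circuit} holds for a cost function $g$ in each of the
following cases.
\begin{enumerate}
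\item[(A)] $g$ takes only the values $0$ and $\infty$, and for some $m\ge2$ we have
$g(0)=g(m)=0$ and $g(c)=\infty$ for $0<c<m$.
\item[(B)] $g(0)\ge1$, $g(1)=g(2)=0$ and $g(3),g(4)\ge0$, infinite values being allowed.
\item[(C)] $g$ is finite everywhere and $\mu_h>\mu_{h+1}>\mu_j$ for some $h$ and $j$.
\item[(D)] $\mu_h>\mu_{h+1}=\mu_{h+2}$ for some $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cases (A) and (B) use the same frame. It has six values and the lower limit $1$ on
each of the pairs $[1,2]$, $[3,4]$ and $[5,6]$. The ports come after the values
$1,3,5$, with $\rho=0,1,2$. A pattern that satisfies the limits has weight at least
$3$, and if the weight is $3$ its bits are $y_1y_3y_5$. Call the values $1$, $4$ and
$6$ \emph{marked}. The bits are $011$ iff no marked value carries a one. Hence, for
$\lambda<0$, we have a gate provided that $\kappa\ge0$ and that a pattern with one $1$
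in each pair has cost $0$ iff some marked value carries a one.

\textbf{Case (A).} Let $\lambda=-1$. The wire has offset $m-1$ on both values and one
variable with domain $[1,2]$. Weight $0$ has infinite cost and weight $1$ has cost
$0$, as required.

In the gate, the marked values have offset $m-1$ and there are $2m$ variables with
domain $[1,6]$. A pair whose one is on the unmarked value has loads $1$ and $m-1$. It
needs at least $m$ of the variables, and exactly $m$ suffice. A pair whose one is on
the marked value has loads $0$ and $m$, and can accept either $0$ or $m$ variables.
So cost $0$ is possible iff at most two pairs are of the first kind.

\textbf{Case (B).} Let $\lambda=-1/2$. The wire has no offsets and one variable with
domain $[1,2]$. For weights $0,1,2$, the quantity $\kappa-\lambda|y|$ equals $g(0)$,
$1/2$ and $1$.

In the gate, the unmarked values have offset $1$ and there are two variables with
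domain $[1,6]$. Loads are at most $4$, so $\kappa\ge0$. If no marked value carries a
one, some marked value stays empty and the cost is positive. Otherwise we put the two
variables on distinct marked values, including all the empty ones. Every load is then
$1$ or $2$, and the cost is $0$.

\smallskip
In the remaining cases, tilt so that $g(h)=0$ and $\mu_{h+1}=0$, and let
$\delta=\mu_h\ge1$. Every value of the gate has offset $h$. A value is \emph{used} if
its load exceeds $h$.

\textbf{Case (C).} Let $\lambda=-1/2$. Since $\mu_j\le-1$ and $\mu_{h+1}=0$, two
consecutive differences lie on opposite sides of $\lambda$, so there is a standard
wire. The gate has nine values and variables with domains
\[
[1,2],\ [2,4],\ [4,6],\ [6,8],\ [8,9].
\]
Its limits are $y([1,5])\ge1$, $y([7,9])\ge1$, and $y_v\le0$ for even $v$. The ports
come after $1,3,7$, with $\rho=0,0,1$.

No load exceeds $h+2$, so the cost is $\delta$ times the number of used values. As
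$5+|y|\ge7$, at least four values are used. Weight $2$ and four used values are
attained together in the following ways, so this is what it means to be best.
\[
\begin{array}{c|c|c}
\text{ones of }y&\text{used values}&z_1z_2z_3\\ \hline
1,7&1,4,7,8&111\\
5,7&2,5,7,8&001\\
3,9&1,3,6,9&010
\end{array}
\]
The bits $011$ would put the ones on $3$ and $7$. The disjoint domains $[1,2]$,
$[4,6]$ and $[8,9]$ avoid both, so five values would be used.

\textbf{Case (D).} Let $\lambda=1/2$, which gives a standard wire with offset $h$. We
build a dual gate with eight values and variables with domains
\[
[1,2],\ [3,4],\ [5,6],\ [7,8],\ [2,3],\ [6,7].
\]
Its limits are $y([1,2])\le1$, $y([3,5])\le1$, $y_6\le0$ and $y([7,8])\le1$. The ports
come after $1,3,7$, with $\rho=0,1,2$.

No load exceeds $h+3$, so the cost is again $\delta$ times the number of used values.
The weight is at most $3$, and the first four domains force four used values. Weight
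$3$ and four used values are attained together in the following ways, so this is what
it means to be best.
\[
\begin{array}{c|c|c}
\text{ones of }y&\text{used values}&z_1z_2z_3\\ \hline
2,4,8&2,4,6,8&000\\
1,3,8&1,3,6,8&110\\
1,5,7&1,3,5,7&101
\end{array}
\]
The bits $100$ would put ones on $1$, on $8$, and on $4$ or $5$. Each of the first
four domains contains just one used value. So the domain $[2,3]$ forces $3$ to be
used, and $[6,7]$ forces $6$. This excludes both $4$ and $5$.
\end{proof}

These four cases turn out to cover every cost function that we need.

\begin{theorem}\label{t:rigid}
Let $f$ be rigid, and let $g$ be any cost function that is neither affine nor a
capacity function. Then $\Overlap(f,g)$ is NP-hard.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:rigid}, it suffices to show that $\Pattern(g)$ is NP-hard. We may
shift and tilt $g$. The \emph{indicator} of a set is $0$ on the set and $\infty$
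elsewhere. If $g\ge0$, then with budget $0$ it acts as the indicator of its zero set.
With a large budget, $g$ acts as the indicator of $E=\{c:g(c)<\infty\}$; since the
loads in Lemma~\ref{l:circuit} are bounded, a constant times $d$ is large enough. So
we may also pass to these indicators.

If $E$ is not an interval, a shift of its indicator satisfies (A). If $E$ is an
interval with least element $l\ge1$, then $l+1\in E$ because $g$ is not a capacity
function. The indicator shifted by $l-1$ then satisfies (B). We may thus assume that
$E$ is an interval containing $0$. By hypothesis, the differences $\mu_c$ are not all
equal.

Call $h$ a \emph{descent} if $\mu_h>\mu_{h+1}$. Call $h$ a \emph{steady rise} if
$\mu_h<\mu_{h+1}$ and neither $h+1$ nor $h+2$ is a descent. At a steady rise, shifting
by $h$ and tilting to $g(1)=g(2)=0$ gives (B). So assume that there is no steady rise.
Then there is a descent.

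For $c>h$, let $s(h,c)=(g(c)-g(h))/(c-h)$. Suppose that for some descent $h$ the
minimum $s$ of $s(h,c)$ over $c>h$ is attained. The function
$c\mapsto g(h+c)-g(h)-sc$ is nonnegative, and it vanishes at $0$ and at some positive
integer. It is positive at $1$, because $s\le(\mu_h+\mu_{h+1})/2<\mu_h$. So the
indicator of its zero set satisfies (A). This settles the case of finite $E$.

Finally, let $g$ be finite everywhere, and assume that neither (C) nor (D) holds. Let
$h$ be any descent. As (C) fails, $\mu_{h+1}$ is the least of all the differences. As
(D) fails, $\mu_{h+1}<\mu_{h+2}$. Since $h+1$ is not a steady rise, $h+2$ or $h+3$ is
again a descent. Consider the slopes $s(h,c)$ with $h$ a descent and $h<c\le h+3$.
They are multiples of $1/6$ and are bounded below, so there is a least one,
$s(h^*,c^*)$. For any $c>h^*$, cutting $[h^*,c]$ at the descents expresses $s(h^*,c)$
as a weighted average of such slopes. Hence $s(h^*,c)\ge s(h^*,c^*)$, and the previous
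paragraph applies.
\end{proof}

\begin{example}
The examiner has $\mu_0=1$ and $\mu_1=\mu_2=0$, which is case (D). Each dual gate is
a period of eight days on which he must visit at least four times. The student's
\alldiff\ constraint carries the edges of the circuit from one period to another.
\end{example}

\subsection{Concave tails}

A cost function has a \emph{concave tail} if it eventually agrees with a polynomial of
degree at least $2$ with negative leading coefficient. Such a function rewards
variables for gathering on one value, and we need a different reduction.

\begin{theorem}\label{t:concave}
Let $f$ have a concave tail. Let $g$ have a concave tail, or be saturating and not
affine. Then $\Overlap(f,g)$ is NP-hard.
\end{theorem}

\begin{proof}
We first encode a monotone planar formula as a problem of maximizing
$\Phi=\sum_v(p_v+c_v)^2$. Here $c_v$ is the load of $v$ and $p_v$ is a given
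nonnegative integer. Some variables are \emph{restricted} to those values of their
domain that lie in a given set $O$.

\textbf{Construction.} Number the clauses $1,\dots,m$, with the negative clauses
first, and within each sign by increasing distance from the axis. Let $\Delta=m^2$ and
$W=4\Delta$. An occurrence in clause $j$ is represented by a \emph{hill}. This is a
sequence of values whose heights $q_v$ climb from $0$ to $2j\Delta$ in steps of
$\Delta$ and descend in the same way. For a positive occurrence, the \emph{top} is the
highest value. For a negative occurrence, we use three consecutive values of height
$2j\Delta$, and the top is the middle one. Let $O$ be the set of negative tops.

Each Boolean variable gets a \emph{run} of values, formed from the hills of its
occurrences in their drawn order, with consecutive hills sharing a value of height
$0$. The runs are disjoint and follow the order of the axis. Number the positions of
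a run from $0$. Its two ends and its positive tops are even, and its negative tops are
odd. Each odd position has the average height of its two neighbours. Put
$p_v=q_v+W/2$ at the ends of a run, and $p_v=q_v$ elsewhere.

For every two consecutive values of a run, create $W$ \emph{path variables} with these
two values as domain. For each clause, create a variable whose domain extends from
its first top to its last. The variables of negative clauses are restricted. As the
drawing has no crossings, every value available to the variable of clause $j$ is one
of its own tops or has height at most $2j\Delta-\Delta$.

\textbf{Analysis.} Let $a_v$ and $b_v$ be the loads of the path variables and of the
clause variables. Then
\[
\Phi=\Phi_1+\Phi_2+\sum_v b_v^2,\qquad
\Phi_1=\sum_v(p_v+a_v)^2,\qquad \Phi_2=2\sum_v b_v(p_v+a_v).
\]
Let $C_v$ be the largest possible value of $a_v$. It is $W$ at the ends of a run and
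$2W$ elsewhere. Put $e_v=\min(a_v,C_v-a_v)$. Since $\sum_v a_v$ is constant,
\[
\Phi_1=\text{const}-\sum_v a_v(C_v-a_v)+2\sum_v q_va_v .
\]
Every path variable has exactly one odd position in its domain. Consider the $2W$
path variables around an odd position $v$, and let $i$ and $i'$ of them go to its left
and right neighbours. As $i,i'\le W$ and $a_v=2W-i-i'$, we have $|i-i'|\le e_v$. So
their contribution to $\sum q_va_v$ differs from $2Wq_v$ by at most $\Delta e_v$.
Moreover, $a_v(C_v-a_v)$ is at least $We_v=4\Delta e_v$ at odd positions, and at least
$2\Delta e_v$ everywhere. Hence there is an easily computed constant $R_1$ with
\[
\Phi_1\le R_1-2\Delta\sum_v e_v ,
\]
and $\Phi_1=R_1$ when all $e_v$ vanish. They all vanish iff, in each run, the path
variables all take even positions or all take odd positions. We read these two states
as true and false.

We always have $p_v+a_v\le q_v+2W$. So $\Phi_2\le R_2:=\sum_j(4j\Delta+4W)$, and
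$\Phi_2\le R_2-2\Delta$ if some clause variable is away from its own tops or is on a
top with $a_v=0$. Let $R=R_1+R_2$. If the formula is satisfiable, we put each clause
variable on the top of a true literal and obtain $\Phi=R+m\ge R+1$. If it is
unsatisfiable, every assignment loses $2\Delta$ in $\Phi_1$ or in $\Phi_2$, so
$\Phi\le R-2\Delta+m^2\le R-1$.

\textbf{The first constraint.} Let $Q$ be a polynomial bound on $d$, on the number of
variables, and on all $p_v+c_v$. Put every variable in $S$, and give $v$ the offset
$H+p_v$ for a large integer $H$. Identify $f$ with its eventual polynomial, of degree
$k$. Since $\sum_v(p_v+c_v)$ is constant, Taylor's formula gives the cost as
\[
A+\tfrac12f''(H)\,\Phi+O(Q^{k+1}H^{k-3}),
\]
where $A$ does not depend on the assignment and $f''(H)=-\Theta(H^{k-2})$. If $H$ is a
large enough constant times $Q^{k+1}$, the error is less than $|f''(H)|/4$. The budget
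$N_S=\lfloor A+\frac12f''(H)R\rfloor$ then accepts $\Phi\ge R+1$ and rejects
$\Phi\le R-1$.

\textbf{The second constraint.} Put the restricted variables in $T$ as well. We make
$\Count_g$ hold iff they all lie in $O$. If $g$ is saturating with $r\ge1$, tilt it as
in the definition. Use offset $r$ on $O$ and $r-1$ elsewhere, and let the budget be
the cost of the offsets alone.

If $g$ has a concave tail of degree $k'$, use offset $2H'$ on $O$ and $H'$ elsewhere,
with $H'\ge Q$. Each restricted variable adds $g'(2H')+O(QH'^{\,k'-2})$ to the cost if
it lies in $O$, and $g'(H')+O(QH'^{\,k'-2})$ otherwise. The difference
$g'(H')-g'(2H')$ is positive and of order $H'^{\,k'-1}$. If $H'$ is a large enough
constant times $Q^2$, it exceeds four times the total error. We take as budget the
estimated cost with all restricted variables in $O$, plus half this difference. All
offsets are polynomial, which completes the reduction.
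\end{proof}

\subsection{Proof of the dichotomy}

\begin{lemma}\label{l:tame}
A tame cost function is rigid, is saturating, or has a concave tail. Every capacity
function is rigid.
\end{lemma}

\begin{proof}
If $f$ is eventually infinite, let $a\ge1$ be its last finite argument. Shifting by
$a-1$ and tilting shows that $f$ is rigid. This covers the capacity functions. If $f$
is eventually a polynomial of degree at least $2$ with positive leading coefficient,
then a shift of $f$ is strictly convex, so $f$ is rigid. A negative leading
coefficient gives a concave tail.

It remains to consider an eventually affine $f$. Tilt it so that $f(c)=0$ for all
$c\ge r$, with $r$ least. If $f$ is not saturating, there is a largest $a\in[1,r]$
with $f(a-1)\ge f(a)$. Then $f(a)<\dots<f(r)$. If $a<r$, we have $f(c)>f(a)$ for all
$c>a$. If $a=r$, we have $f(a-1)>f(a)$ by the choice of $r$. In both cases the function
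$c\mapsto f(a-1+c)-f(a)$ shows that $f$ is rigid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Theorems~\ref{t:single}, \ref{t:cap} and~\ref{t:sat} give the tractable cases. Suppose
that (a), (b) and (c) all fail, so that neither function is affine. If one of them is
a capacity function, then it is rigid and the other is not a capacity function.
Theorem~\ref{t:rigid} applies, whether or not the other function is tame. If neither
is a capacity function and one is rigid, Theorem~\ref{t:rigid} applies again.
Otherwise, by Lemma~\ref{l:tame}, each is saturating or has a concave tail. They are
not both saturating, so Theorem~\ref{t:concave} applies.
\end{proof}

\section{Maximum simultaneous matchings}

A \emph{partial simultaneous matching} assigns values to some of the variables of
$S\cup T$, with no value repeated within $S$ or within $T$. With interval domains, the
variable/value graph is convex, and Theorem~\ref{t:cap} decides whether all the
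variables can be assigned. A variant of our reduction shows that the optimization
problem is hard.

\begin{theorem}
Finding a largest partial simultaneous matching for two sets $S$ and $T$ is NP-hard,
even when all domains are intervals.
\end{theorem}

\begin{proof}
We follow the proof of Lemma~\ref{l:circuit}, with $y$ the set of values taken by
assigned shared variables. A wire has two values and one shared variable that can take
either. A gate has the six values, ports and marks of the frame in
Lemma~\ref{l:gates}, but with the \emph{upper} limit $1$ on each pair in place of the
lower limit. It has five shared variables, with domains $\{1\}$, $\{4\}$, $\{6\}$,
$[1,6]$ and $[1,6]$. The patterns of largest possible weight play the role of best
patterns. For a wire they are $10$ and $01$. For a gate they have one $1$ in each pair
and a $1$ on some marked value, so they give all triples of bits except $011$. Let $K$
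be the sum of these largest weights.

Keep the nodes and rows, but arrange the rows as $\cdots R_3\,R_2\,R_1$. Every edge now
points left and gives an upper limit. The edges leaving one level are nested as
before, and edges leaving different levels of the same parity are disjoint. So the
edges leaving even levels, the short edges and the limits that fix pins form one
laminar family. The edges leaving odd levels, which have wires at both ends, form
another together with the limits on pairs. Use Lemma~\ref{l:limits} to turn the first
family into private variables of $S$ and the second into private variables of $T$. As
before, the circuit is satisfiable iff we can assign all private variables and at
least $K$ shared ones.

It remains to see that some largest matching assigns all private variables. The zero
pattern satisfies all these limits, so the private variables of $S$ can be matched by
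themselves, and so can those of $T$. If a private variable of $S$ is unassigned, there
is therefore an augmenting path among the private variables of $S$. Augmenting occupies
one new value, and we unassign the shared variable on that value if there is one. The
size does not decrease and one more private variable is assigned. The same argument
works for $T$.
\end{proof}

\section{Conclusions}

We have classified the complexity of bound consistency for two overlapping additive
counting constraints with tame cost functions. Unless $\mathrm P=\mathrm{NP}$, the only
nontrivial additive counting constraints that can be conjoined with \alldiff\ in
polynomial time are capacities, tame or not. In particular, there is no polynomial BC
propagator for two arbitrary \gcc\ or \nvalue\ constraints. Saturating costs form a
second tractable family, in which any fixed number of constraints can be conjoined.

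Several questions remain. We have not run experiments, and the algorithm of
Theorem~\ref{t:sat} would need a much smaller exponent to be useful in a solver. Our
results leave open some pairs in which neither function is rigid and one is not tame,
for example two copies of $\lfloor\sqrt c\rfloor$. Finally, our reductions give private
variables to both constraints, and it would be interesting to classify the case
$S\subseteq T$.

\end{document}
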